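# A Tight Sample Lower Bound for Testing Almost k-wise Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many samples are needed to tell an $(\epsilon,k)$-wise independent distribution on $n$ bits from one that is $\delta$-far, in statistical distance, from all such distributions. Alon, Andoni, Kaufman, Matulef, Rubinfeld and Xie gave a tester with $O(k\log n/(\epsilon^2\delta^2))$ samples and a lower bound of roughly $\sqrt{k\log n}/(\epsilon+\delta)$. We show that the answer is
$$\Theta\left(\frac{(\epsilon+2^{-k})\,k\log n}{\epsilon^2\delta^2}\right),$$
with absolute implied constants. This holds for large $n$ whenever $2\le k\le n^{c}$, $\epsilon\le 1/4$, $\delta\le\delta_0$ and $\epsilon\delta\ge n^{-ck}$, where $c,\delta_0>0$ are absolute constants. In this range, therefore, checking each constraint separately is optimal, and the original tester cannot be improved by more than a constant factor when $k$ is fixed.

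The lower bound comes from a planting lemma that hides many weak violations at once and needs a second moment estimate for only one of them.

## 1 Introduction

A distribution on $n$ bits is *$(\epsilon,k)$-wise independent* if every assignment to $k$ of the bits has probability within $\epsilon$ of $2^{-k}$. Such distributions are a basic tool in derandomization [10]. Alon, Andoni, Kaufman, Matulef, Rubinfeld and Xie [1] asked how many samples it takes to test for this property.

Their tester rests on the observation that a distribution at distance $\delta$ from the property violates some constraint by about $\epsilon\delta$. It estimates all the probabilities to that accuracy. This looks wasteful. A single violation of size $\epsilon\delta$ certifies a distance of only $\epsilon\delta$, so one expects a far distribution with small violations to have many of them, and a better tester might pool the evidence. The lower bound of [1] leaves ample room for this: for fixed $\delta$ it stays bounded as $\epsilon$ decreases. We prove that, over a wide range of parameters, pooling saves at most a constant factor.

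Later work has mostly concerned exact $k$-wise independence. Rubinfeld and Xie [13] treated non-uniform marginals and larger alphabets. O'Donnell and Zhao [11] sharpened the distance bounds of [1, 2] and proved that testing pairwise independence needs $\Omega(n/\delta^2)$ samples. Cheng, Kane and Zheng [6] developed lower bounds for other properties defined by inequalities, namely monotonicity and log-concavity. For the present problem we know of no improvement on either sample bound of [1].

### 1.1 Our Results and Techniques

**Definition 1.1.** *A tester receives independent samples from a distribution $D$. With probability at least $2/3$, it must accept if $D$ is $(\epsilon,k)$-wise independent, and reject if $D$ is at statistical distance at least $\delta$ from every such distribution. The least number of samples used by a tester is denoted $Q(n,k,\epsilon,\delta)$.*

**Theorem 1.2 (Main theorem).** *Let $c=10^{-4}$. There are absolute constants $n_0$ and $\delta_0>0$ such that, if*
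$$n\ge n_0,\qquad 2\le k\le n^c,\qquad 0<\epsilon\le\tfrac14,\qquad 0<\delta\le\delta_0,\qquad \epsilon\delta\ge n^{-ck}, \tag{1}$$
*then, with absolute implied constants,*
$$Q(n,k,\epsilon,\delta)=\Theta\left(\frac{(\epsilon+2^{-k})\,k\log n}{\epsilon^2\delta^2}\right).$$

The contribution is the lower bound. The upper bound is the algorithm of [1], analyzed with Bernstein's inequality.

**Table 1: Sample complexity in the range (1)**

| Reference | Upper | Lower |
|---|---|---|
| [1] | $O\left(\frac{k\log n}{\epsilon^2\delta^2}\right)$ | $\Omega\left(\frac{\sqrt{k\log n}}{(\epsilon+\delta)\sqrt{\log(1/(\epsilon+\delta))}}\right)$ |
| this paper, $\epsilon\le2^{-k}$ | $O\left(\frac{k\log n}{2^k\epsilon^2\delta^2}\right)$ | $\Omega\left(\frac{k\log n}{2^k\epsilon^2\delta^2}\right)$ |
| this paper, $\epsilon\ge2^{-k}$ | $O\left(\frac{k\log n}{\epsilon\delta^2}\right)$ | $\Omega\left(\frac{k\log n}{\epsilon\delta^2}\right)$ |

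For example, take the parameters $k=\log_2 n$, $\epsilon=n^{-0.99}$, $\delta=n^{-0.51}$ highlighted in [1]. The earlier bounds were $\tilde\Omega(n^{0.51})$ and $\tilde O(n^3)$, and the answer is $\Theta(n^{2.01}\log^2n)$.

Some lower bound on $\epsilon$ is necessary in (1), because $O(2^n/\delta^2)$ samples suffice to learn $D$. We have not optimized $c$.

Two other definitions of almost $k$-wise independence are common. For fixed $k$ the same proof handles both.

**Theorem 1.3 (Other norms).** *Fix $k\ge2$. Consider either of the following properties:*

*(a) every parity of between $1$ and $k$ bits has bias at most $\epsilon$ in absolute value;*

*(b) every $k$-bit marginal is within statistical distance $\epsilon$ of uniform.*

*If $n\ge n_0(k)$, $\epsilon\le1/4$, $\delta\le\delta_0$ and $\epsilon\delta\ge n^{-1/50}$, then testing the property to within distance $\delta$ takes $\Theta_k(\log n/(\epsilon^2\delta^2))$ samples.*

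Theorem 1.2 also shows that the relation between distance and violation in [1, Proposition B.1] is sharp.

**Corollary 1.4.** *There is an absolute constant $C$ such that, under (1), some $(\epsilon+C\epsilon\delta,k)$-wise independent distribution is $\delta$-far from $(\epsilon,k)$-wise independence.*

#### 1.1.1 Making small violations expensive

We begin with a distribution that satisfies very many constraints with equality, and push a random collection of them slightly over the limit. To show that the result is far, we average the violated constraints into one function. We choose the starting distribution so that this average has a short range, apart from a negligible upper tail. A small excess in its expectation then forces a large statistical distance. For fixed $k$, the range is $O(\epsilon)$ and the excess is of order $\epsilon\delta$.

#### 1.1.2 Hiding the violations

The planted constraints can have complicated dependencies, and we avoid computing their joint likelihood ratio. Instead we attach hidden real numbers to each sample, so that planting one random constraint becomes a Markov kernel on the whole sample. Markov kernels do not increase statistical distance. Hence $N$ independent plantings are at most $N$ times as visible as one, and it suffices to make one planting polynomially hard to see.

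Several ingredients are standard. The calculation for one planting is the second moment method for mixtures, as in [12]. Our update rule is the linear tilt of a bit, familiar from localization schemes [5] and similar to polarizing random walks [4]. Certifying distance by a truncated polynomial is the dual method used in [11]. Section 4.3 uses the Fourier analysis of the Hadamard code, as in [9], and the expansion of random Cayley graphs [3].

## 2 Preliminaries

We write bits as $\pm1$ and put $\chi_S(x)=\prod_{i\in S}x_i$. A *$k$-subcube* is obtained by fixing $k$ coordinates. Let $\mathcal D$ be the set of $(\epsilon,k)$-wise independent distributions and $\Delta$ the statistical distance. We call $D$ *$\delta$-far* if $\Delta(D,\mathcal D)\ge\delta$. Throughout,
$$q=2^{-k}+\epsilon,\qquad \eta=2^k\epsilon,\qquad K=\lceil\log_2(1/\delta)\rceil,\qquad C_0=20000.$$
We take $\delta_0$ small enough and $n_0$ large enough. Under (1) we have $K\le n^{2c}$. All $o(1)$ terms tend to zero with $n$, uniformly over the parameters under consideration. We use the inequalities of Bernstein and Hoeffding in their usual forms [7].

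**Lemma 2.1 (Distance certificate).** *Suppose $g\ge a$ everywhere and $\mathbf E_{D'}g\le\beta$ for all $D'\in\mathcal D$. Then for every distribution $D$ and every $b>a$,*
$$\Delta(D,\mathcal D)\ge\frac{\mathbf E_Dg-\beta-\mathbf E_D(g-b)_+}{b-a}.$$

*Proof.* The function $\min(g,b)$ takes values in $[a,b]$. Its expectation is $\mathbf E_Dg-\mathbf E_D(g-b)_+$ under $D$, and at most $\beta$ under every $D'\in\mathcal D$. □

## 3 Planting many weak correlations

Let $(\Omega,\mu)$ be a finite probability space, with $\langle f,h\rangle=\mathbf E_\mu[fh]$. Let $y$ be a random index from a finite set, and let $f_y:\Omega\to[-1,1]$. Fix $0<\theta<1$ and positive integers $r,N$.

For $|a|<1$ define
$$\phi_a(v)=v+\tfrac a2(1-v^2).$$
This is an increasing bijection of $[-1,1]$, with derivative $1-av$. Draw independent copies $Y=(y_{lj})_{l\le r,\,j\le N}$ of $y$, and set
$$F_{l,0}(x)=0,\qquad F_{l,j}(x)=\phi_{\theta f_{y_{lj}}(x)}\big(F_{l,j-1}(x)\big),\qquad F_l=F_{l,N}.$$

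The *planted distribution* $L_Y$ on $\Omega\times\{\pm1\}^r$ draws $x\sim\mu$ and then independent *labels* $b_1,\dots,b_r$ with means $F_1(x),\dots,F_r(x)$. The distribution $L_0$ draws $x\sim\mu$ and independent uniform labels.

### 3.1 The correlations are hidden

**Lemma 3.1 (Planting Lemma).** *Let $y,y'$ be independent, and put*
$$\Gamma_m=\mathbf E_{y,y'}\left(1+\tfrac{\theta^2}{3}\langle f_y,f_{y'}\rangle\right)^m-1.$$
*Then $\Delta(\mathbf E_YL_Y^{\otimes m},L_0^{\otimes m})\le rN\sqrt{\Gamma_m}$.*

*Proof.* Let $\Lambda$ be the joint law of independent variables $x_i\sim\mu$ and $u_{il}$ uniform on $[-1,1]$, for $i\le m$ and $l\le r$. The kernel $\mathcal K_l$ draws a single index $y$ and, for every $i$, replaces $u_{il}$ by $\phi^{-1}_{\theta f_y(x_i)}(u_{il})$.

If $u$ is uniform, then $\phi_a^{-1}(u)$ has density $(1-av)/2$ at $v$. So the density of $\Lambda\mathcal K_l$ with respect to $\Lambda$ is
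$$\mathbf E_y\prod_{i=1}^m\big(1-\theta f_y(x_i)u_{il}\big).$$
As $\mathbf Eu=0$ and $\mathbf Eu^2=1/3$, this density has second moment $1+\Gamma_m$. Thus $\Delta(\Lambda\mathcal K_l,\Lambda)\le\sqrt{\Gamma_m}$. For any law $\Lambda'$ it follows that
$$\Delta(\Lambda'\mathcal K_l,\Lambda)\le\Delta(\Lambda'\mathcal K_l,\Lambda\mathcal K_l)+\sqrt{\Gamma_m}\le\Delta(\Lambda',\Lambda)+\sqrt{\Gamma_m}.$$

Starting from $\Lambda$, apply each $\mathcal K_l$ a total of $N$ times, and name the indices it draws $y_{lN},\dots,y_{l1}$, in that order. The resulting law is within $rN\sqrt{\Gamma_m}$ of $\Lambda$.

Finally, set $b_{il}=1$ if $u_{il}\le0$, and $b_{il}=-1$ otherwise. This turns $\Lambda$ into $L_0^{\otimes m}$. After the kernels, $u_{il}\le 0$ holds exactly when the initial value of $u_{il}$ was at most $F_l(x_i)$, which has probability $(1+F_l(x_i))/2$. So the other law turns into $\mathbf E_YL_Y^{\otimes m}$. □

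**Corollary 3.2.** *Let $\Psi$ be a randomized map from $\Omega\times\{\pm1\}^r$ to $\{\pm1\}^n$ that does not depend on $Y$. Suppose that $\Psi(L_0)\in\mathcal D$, that $D_Y=\Psi(L_Y)$ is $\delta$-far with probability at least $2^{-13}$, and that $rN\sqrt{\Gamma_m}=o(1)$. Then testing requires $\Omega(m)$ samples.*

*Proof.* A constant number of repetitions reduces a tester's error to $2^{-15}$. Its rejection probabilities on $\Psi(L_0)$ and on a random $D_Y$ then differ by at least $2^{-14}$. By Lemma 3.1, the repeated tester uses more than $m$ samples. □

### 3.2 The correlations are present

We measure the effect of planting against a second family $h_y:\Omega\to[-1,1]$, through
$$X=\frac1{rN}\sum_{l,j}\langle F_l,h_{y_{lj}}\rangle .$$

**Lemma 3.3.** *Suppose that for every $x$ the law of the pair $(f_y(x),h_y(x))$ is invariant under negation, and that $\mathbf E_yf_y(x)^2$ and $\mathbf E_yh_y(x)^2$ are at most $V(x)$. Suppose also that $\rho>0$ satisfies*
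$$\mathbf E_\mu V^2\le9\rho^2,\qquad \mathbf E_y\langle f_y,h_y\rangle\ge\rho/2,\qquad N\rho\ge1,\qquad\theta^2N\rho\le1/9.$$
*Then $\Pr_Y[X\ge\theta\rho/16]\ge2^{-11}$.*

*Proof.* Fix $x$ and $l$, and let $H_j=\sum_{i\le j}h_{y_{li}}(x)$. Both $H_j$ and $2F_{l,j}(x)/\theta$ are martingales. Their increments are conditionally symmetric, bounded by $1$, and of conditional variance at most $V=V(x)$. Any such martingale $Z_j$ starting at zero satisfies
$$\mathbf EZ_j^2\le jV,\qquad \mathbf EZ_j^4\le\mathbf EZ_{j-1}^4+6(j-1)V^2+V,$$
and hence $\mathbf EZ_N^4\le3N^2V^2+NV$.

Put $e(x)=\mathbf E_y[f_y(x)h_y(x)]$, so that $|e(x)|\le V$. Orthogonality of martingale increments gives
$$\mathbf E[F_l(x)H_N]=\frac\theta2\sum_{j=1}^N e(x)\big(1-\mathbf EF_{l,j-1}(x)^2\big)\ge\frac{\theta N}2\left(e(x)-\frac{\theta^2NV^2}4\right).$$
Averaging over $x$ and $l$ gives $\mathbf EX\ge\theta\rho/8$. By Jensen's inequality, Cauchy–Schwarz and the fourth moment bounds,
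$$\mathbf EX^2\le\frac{\theta^2}4\,\mathbf E_\mu\left(3V^2+\frac VN\right)\le8\theta^2\rho^2 .$$
Finally, $\mathbf EX/2\le\mathbf E[X\mathbf 1_{X\ge\mathbf EX/2}]$. Cauchy–Schwarz now gives $\Pr[X\ge\mathbf EX/2]\ge(\mathbf EX)^2/(4\mathbf EX^2)\ge2^{-11}$. □

## 4 Sample complexity lower bound

We prove the lower bound in Theorem 1.2 in three cases. In each we construct $\Psi$, bound $\Gamma_m$, and certify that $D_Y$ is far. The upper bound, Corollary 1.4 and Theorem 1.3 are proved in Appendix A.

A *transversal* of a list of disjoint sets contains one element of each.

### 4.1 Large ε: the case η > 1/2

Here $q\le3\epsilon$, so it suffices to prove a bound of $\Omega(k\log n/(q\delta^2))$. Note also that $q\le1/2$.

**The construction.** Let $\mu$ be the product distribution on $\{\pm1\}^n$ in which each bit equals $1$ with probability $p=q^{1/k}\ge1/2$. Every $k$-subcube has mass between $(1-p)^k$ and $p^k=q$. By convexity, $(1-p)^k\ge2^{1-k}-p^k=2^{-k}-\epsilon$. Thus $\mu\in\mathcal D$.

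Take $r=1$, $N=\lceil K/q\rceil$ and $\theta=C_0\delta$, and drop the index $l$. The map $\Psi$ outputs $x$ if $b=1$, and a fresh sample of $\mu$ otherwise. Then $\Psi(L_0)=\mu$, and $D_Y$ has density $1+(F-\mathbf E_\mu F)/2\le2$ with respect to $\mu$.

Choose $k$ disjoint sets of $M=\lfloor n/k\rfloor$ coordinates, called *parts*. Divide the parts as evenly as possible into $t=\lceil8\log_n(1/q)\rceil\le k$ groups. Let group $i$ have $k_i\ge k/(2t)$ parts, and put $q_i=p^{k_i}$. Then
$$\textstyle\prod_iq_i=q,\qquad\sum_iq_i\le\frac12. \tag{2}$$
The inequality is clear if $t=1$. If $t\ge2$, then $t\le16\log_n(1/q)$, so $q_i\le n^{-1/32}$, and it follows from $t\le n^c$.

An index $y$ consists of a uniform transversal of the parts and an independent uniform sign $\sigma$. Let $A_y$ be the event that $x$ equals $1$ throughout the transversal. Let $A_{y,i}$ be the same event restricted to group $i$. Define
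$$f_y=\sigma\prod_{i=1}^t(\mathbf 1_{A_{y,i}}-q_i),\qquad h_y=\sigma(\mathbf 1_{A_y}-q).$$

**Indistinguishability.** Suppose two transversals agree in $j_i$ parts of group $i$, and in $j$ parts in total. By convexity in each $j_i$,
$$|\langle f_y,f_{y'}\rangle|=\prod_i\left(p^{2k_i-j_i}-p^{2k_i}\right)\le\prod_i\frac{q_ij_i}{k_i}\le\frac{qj}k .$$
The inner product vanishes unless $j\ge t$. For $m=\lfloor k\ln n/(2\theta^2q)\rfloor$ we get
$$\Gamma_m\le\sum_{j\ge t}(k/M)^jn^{j/6}\le n^{-t/2}.$$
Since $N\le2n^{2c+t/8}$, we have $N\sqrt{\Gamma_m}=o(1)$.

**Distance.** We apply Lemma 3.3 with $\rho=q$ and $V=\mathbf E_y\prod_i(\mathbf 1_{A_{y,i}}+q_i^2)$. The product inside dominates both $f_y^2$ and $h_y^2$. By (2),
$$\langle f_y,h_y\rangle=\prod_iq_i(1-q_i)\ge q/2,$$
$$\mathbf E_\mu V^2\le\mathbf E_{y,y'}[2^j]\,q^2\prod_i(1+q_i)^2\le(1+1/M)^k\,e\,q^2\le9q^2 .$$
Also $Nq\ge1$ and $\theta^2Nq\le C_0^2\delta^2(K+1)\le1/9$. Hence $X\ge\theta q/16$ with probability at least $2^{-11}$.

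Let $X'=\frac1N\sum_j\langle F,\mathbf 1_{A_{y_j}}-q\rangle$. Reversing all the signs $\sigma_j$ negates $F$, since $\phi_{-a}(-v)=-\phi_a(v)$. It therefore preserves $X$ and negates $X'$. So with probability at least $2^{-12}$ we have both $X\ge\theta q/16$ and $X'\ge0$.

Our certificate is $g=\sum_{j:\sigma_j=1}\mathbf 1_{A_{y_j}}\ge0$. Every $D'\in\mathcal D$ satisfies $\mathbf E_{D'}g\le\mathbf E_\mu g$. On the event just described,
$$\mathbf E_{D_Y}g-\mathbf E_\mu g=\tfrac12\operatorname{Cov}_\mu(F,g)=\tfrac N4(X+X')\ge Nq\theta/64 .$$

We truncate at $s=\lceil6Nq\rceil$, which lies between $6K$ and $7Nq$. When $s$ transversals are drawn, each of the $ks$ choices repeats an earlier one with conditional probability at most $s/M$. Each repetition multiplies the mass of the intersection by $1/p\le2$. Thus
$$\mathbf E_Y\,\mu(A_{y_1}\cap\dots\cap A_{y_s})\le q^s(1+s/M)^{ks}\le2q^s .$$
Since $(g-s)_+\le\binom gs$, we obtain
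$$\mathbf E_Y\mathbf E_\mu(g-s)_+\le2\binom Nsq^s\le2(e/6)^s\le2\delta^6 .$$
By Markov's inequality and the density bound, $\mathbf E_{D_Y}(g-s)_+\le2^{15}\delta^6$ except with probability $2^{-13}$. So with probability at least $2^{-13}$, Lemma 2.1 gives
$$\Delta(D_Y,\mathcal D)\ge\theta/448-2^{15}\delta^6\ge\delta .$$
Corollary 3.2 completes this case. □

### 4.2 Small ε and large k: the case η ≤ 1/2, k ≥ 200

Here the desired bound is $\Omega(2^kk\log n/(\eta^2\delta^2))$.

Reserve $r=\lfloor n/3\rfloor$ coordinates for labels, and let $\mu$ be uniform on the others. Put
$$t=\lfloor0.4k\rfloor,\qquad k'=k-1-2t\ge k/6,\qquad w=\lfloor1/\eta\rfloor\ge2 .$$
Among the non-label coordinates choose $t$ *core* parts and $k'$ *free* parts, all disjoint and of size $M=\lfloor n/(2k)\rfloor$.

**Claim 4.1.** *There are $Kw$ transversals $S_\alpha$ of the core parts such that, for any $j\le4K$ of them, at least $0.9tj$ coordinates lie in exactly one of the $j$.*

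*Proof.* Choose the transversals independently and uniformly. Among $j\le4K$ given ones, each of the $tj$ choices repeats an earlier one with conditional probability at most $4K/M\le n^{-1/2}$. Failure requires more than $tj/20$ repetitions, so it has probability at most $2^{tj}n^{-tj/40}\le n^{-tj/50}$. Since $Kw\le n^{2c+ck}\le n^{t/100}$, a union bound finishes the proof. □

Put $z_\alpha=\chi_{S_\alpha}$. As $2.7t>k$, the claim has three consequences.

1. Under the uniform distribution, the $z_\alpha$ are $4K$-wise independent uniform signs.
2. A product of between $3$ and $4K$ distinct $z_\alpha$ has degree greater than $k$.
3. No set of $k$ coordinates contains the sets $S_\alpha\triangle S_{\alpha'}$ of two different pairs $\{\alpha,\alpha'\}$.

**The construction.** Divide the indices $\alpha$ into classes $I_1,\dots,I_K$ of size $w$. Define
$$u_a=\frac1w\Big(\sum_{\alpha\in I_a}z_\alpha\Big)^2=1+\frac2w\sum_{\{\alpha,\alpha'\}\subseteq I_a}z_\alpha z_{\alpha'},\qquad\bar u=\frac1K\sum_au_a .$$
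Call $T=S_\alpha\triangle S_{\alpha'}$ a *pair set* if $\alpha\ne\alpha'$ lie in the same class. By item 1, $\prod_au_a$ is the density of a distribution $P$ on $\{\pm1\}^n$ with respect to the uniform distribution. By items 2 and 3, the marginal of $P$ on $k$ coordinates has density $1+\frac2w\chi_T$ if they contain a pair set $T$, and is uniform otherwise.

With probability $\eta w/2\le1/2$, the map $\Psi$ outputs a sample of $P$. Otherwise it outputs $(x,b)$. Each $k$-bit marginal of $\Psi(L_0)$ has density $1$ or $1+\eta\chi_T$, so $\Psi(L_0)\in\mathcal D$.

Extend each pair set $T$, in a fixed way, to a set $T^+$ of $2t$ core coordinates. An index $y$ consists of the following uniform choices:

- a pair set $T$;
- a transversal $R$ of the free parts;
- an assignment $v$ to the $k-1$ coordinates of $T^+\cup R$;
- a sign $\sigma$.

Let $A_y$ be the event that $x$ agrees with $v$, and let $\tau=\chi_T(v)$. Define
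$$h_y=\sigma\tau\mathbf 1_{A_y}=\sigma\tau\,\mathbf 1[x_{T^+}=v_{T^+}]\;2^{-k'}\sum_{I\subseteq R}\chi_I(v)\chi_I(x).$$
Let $f_y$ be the same expression with the sum restricted to $|I|\ge k'/2$. Then $|f_y|\le1$. With $\rho=2^{1-k}$, orthogonality gives
$$\rho/2\le\langle f_y,h_y\rangle=\langle f_y,f_y\rangle\le\langle h_y,h_y\rangle=\rho. \tag{3}$$
Take $N=\lceil2^k/\eta^2\rceil$ and $\theta=C_0\eta\delta$.

**Indistinguishability.** The inner product $\langle f_y,f_{y'}\rangle$ is at most $\rho$ in absolute value. It vanishes unless $|R\cap R'|\ge k'/2$, an event of probability at most $2^{k'}M^{-k'/2}\le n^{-k/24}$. For $m=\lfloor k\ln n/(16\theta^2\rho)\rfloor$ this gives $\Gamma_m\le n^{-k/48}$. Since $rN\le n/\epsilon^2\le n^{1+2ck}$ and $k\ge200$,
$$rN\sqrt{\Gamma_m}\le n^{1+2ck-k/96}\le1/n .$$

**Distance.** Define the signed constraints and their average by
$$g_{y,l}(x,b)=\tau\left(2^k\,\mathbf 1_{A_y}(x)\mathbf 1[b_l=\sigma]-1\right),\qquad g=\frac1{rN}\sum_{l,j}g_{y_{lj},l}.$$
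The mean of $g_{y,l}$ is at most $\eta$ under every $D'\in\mathcal D$. It equals $2/w$ under $P$, and $\langle F_l,h_y\rangle/\rho$ under $L_Y$.

Given $T$ and $R$, the values $f_y(x)^2$ and $h_y(x)^2$ depend only on the products $v_ix_i$. Averaging them over $v$ is therefore the same as averaging over $x$. Also $1\le N\rho\le3/\eta^2$. So by (3), Lemma 3.3 applies with $V\equiv\rho$. With probability at least $2^{-11}$,
$$\mathbf E_{D_Y}g=\eta+(1-\eta w/2)X/\rho\ge\eta+\theta/32. \tag{4}$$

Next we bound the range of $g$. For each fixed $(x,b)$,
$$\mathbf E_yg_{y,l}=\mathbf E_T\chi_T(x)=\frac{\bar u-1}{w-1},\qquad |g_{y,l}|\le2^k,\qquad\mathbf E_yg_{y,l}^2\le2^k .$$
There are $rN\ge n2^k/(4\eta^2)$ independent terms in $g$. By Bernstein's inequality, $g(x,b)$ differs from its mean by more than $10\eta$ with probability at most $2e^{-2n}$. Take a union bound over the cube, and use $\bar u\ge0$ and $1/(w-1)\le3\eta$. With probability $1-o(1)$,
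$$-13\eta\le g\le10\eta+3\eta\bar u\quad\text{everywhere.} \tag{5}$$

It remains to control the tail of $\bar u$. For $j\le2K$, the power $\bar u^j$ is a polynomial in the $z_\alpha$ with nonnegative coefficients and degree at most $4K$. By item 1, its mean under $\mu$ does not decrease if the $z_\alpha$ are replaced by independent standard Gaussians. Then $K\bar u$ becomes a chi-squared variable with $K$ degrees of freedom, so
$$\mathbf E_\mu\bar u^j\le\prod_{i=0}^{j-1}(1+2i/K)\le5^j .$$
The density of $P$ is at most $\bar u^K$ by the AM–GM inequality, and the $x$-marginal of $L_Y$ is $\mu$. Hence $\mathbf E_{D_Y}\bar u^K\le25^K$, and
$$\mathbf E_{D_Y}(\bar u-50)_+\le50^{1-K}25^K\le50\delta .$$
When (4) and (5) hold, Lemma 2.1 on the interval $[-13\eta,160\eta]$ gives
$$\Delta(D_Y,\mathcal D)\ge\frac{\theta/32-150\eta\delta}{173\eta}\ge\delta .$$
Corollary 3.2 completes this case. □

### 4.3 Small ε and bounded k: the case η ≤ 1/2, 2 ≤ k < 200

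The last argument planted enough constraints for a union bound over $2^n$ points. For small $k$ that is more than we can hide. We use a Hadamard encoding to reduce the union bound to at most $n$ points.

Put $\kappa=\eta$ if $k\ne3$, and $\kappa=\eta/3$ if $k=3$. Then $\kappa\le1/2$ and $\kappa\delta\ge n^{-1/50}$. We prove a bound of $\Omega(\log n/(\kappa^2\delta^2))$, which suffices because $k$ is bounded.

**The construction.** Let $d$ be the largest integer with $\lfloor k/2\rfloor4^d\le n$, and put $B=2^d\ge n^{1/3}$. Choose disjoint groups of $\lfloor k/2\rfloor$ coordinates, one for each pair $\alpha=(I,J)$ of subsets of $[d]$. Let $z_\alpha$ be the product of the bits in group $\alpha$. Every $D'\in\mathcal D$ satisfies
$$\mathbf E_{D'}[z_\alpha z_{\alpha'}+z_\alpha z_{\alpha''}+z_{\alpha'}z_{\alpha''}]\le3\kappa\qquad\text{for distinct }\alpha,\alpha',\alpha''. \tag{6}$$
For $k\ne3$, each term is a parity of at most $k$ bits and so has mean at most $2^k\epsilon$. For $k=3$, the sum equals $4\cdot\mathbf 1[z_\alpha=z_{\alpha'}=z_{\alpha''}]-1$ and so has mean at most $8\epsilon$.

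Let $\mu$ be uniform on $\{\pm1\}^d$, and let $r=d$. For $\omega=(x,b)$ write $\chi_\alpha(\omega)=\chi_I(x)\chi_J(b)$. The map $\Psi$ draws a uniform sign $s$ and takes one of two equally likely branches.

- In the *product branch*, the $z_\alpha$ are independent signs with mean $s\sqrt{2\kappa}$.
- In the *code branch*, $z_\alpha=s\chi_\alpha(\omega)$ for all $\alpha$.

It then outputs a uniformly random string with these group products.

Under $\Psi(L_0)$, a parity that is not a union of groups has mean zero. So does a product of an odd number of the $z_\alpha$, while a product of two has mean $\kappa$. If $k\ne3$, any $k$ coordinates contain at most two whole groups, so their marginal density is within $\kappa=\eta$ of $1$. If $k=3$, it is within $3\kappa=\eta$ of $1$. Thus $\Psi(L_0)\in\mathcal D$.

Let $y$ be a uniform subset of $[d]$. Writing $\vec1$ for the all-ones vector, set
$$f_y(x)=h_y(x)=\chi_y(x)\mathbf 1[x\ne\vec1],\qquad N=\lceil\kappa^{-2}\rceil,\qquad\theta=C_0\kappa\delta .$$

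**Indistinguishability.** We have $\langle f_y,f_{y'}\rangle=\mathbf 1[y=y']-1/B$. For $m=\lfloor d/\theta^2\rfloor$ this gives $\Gamma_m\le e^{d/3}/B\le B^{-1/2}$. Hence $rN\sqrt{\Gamma_m}\le2d\,n^{1/25-1/12}=o(1)$.

**Distance.** Let $\hat z(\omega)=\mathbf E_\alpha[z_\alpha\chi_\alpha(\omega)]$, so that $\sum_\omega\hat z(\omega)^2=1$. For a pair $\xi$ of subsets of $[d]$, the autocorrelation of $z$ at $\xi$ is
$$a_\xi=\mathbf E_\alpha[z_\alpha z_{\alpha\triangle\xi}]=\sum_\omega\hat z(\omega)^2\chi_\xi(\omega).$$
With $\bar z=\mathbf E_\alpha z_\alpha$, define
$$g_1=\frac1{dN}\sum_{l,j}a_{(y_{lj},\{l\})},\qquad g_2=\mathbf E_I\,a_{(I,\emptyset)},\qquad g=\frac{g_1+g_2}2+2\bar z^2 .$$
Observe that
$$g_2=\sum_b\hat z(\vec1,b)^2=\mathbf E_J\big(\mathbf E_Iz_{(I,J)}\big)^2\ge\bar z^2. \tag{7}$$

Choose $\alpha,\alpha''$ independently and uniformly. Put $\alpha'=\alpha\triangle\xi$, where $\xi$ is drawn independently from the equal mixture of the shift distributions defining $g_1$ and $g_2$. The expression inside (6) then averages to $g$, and the three indices are distinct except with probability $O(1/B)$. Therefore
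$$\mathbf E_{D'}g\le3\kappa+O(1/B)\qquad\text{for all }D'\in\mathcal D .$$

For $x\ne\vec1$, the value $\chi_y(x)$ is a uniform sign. So Lemma 3.3 applies with $V\equiv\rho=1$. In the product branch, every $z_\alpha z_{\alpha'}$ has mean at least $2\kappa$, so $\mathbf Eg\ge6\kappa$. In the code branch, $\mathbf Eg_1=X$ because $F_l(\vec 1)=0$, and $g\ge g_1/2$. Hence, with probability at least $2^{-11}$,
$$\mathbf E_{D_Y}g\ge3\kappa+\theta/64 .$$

Now fix $(x,b)$ with $x\ne\vec1$. The $dN$ values $b_l\chi_{y_{lj}}(x)$ are independent uniform signs. Their average exceeds $2\kappa$ in absolute value with probability at most $2e^{-2d}$. With probability $1-o(1)$, this happens for none of the at most $4^d$ such points. In that case the Fourier formula for $a_\xi$ and (7) give $|g_1|\le2\kappa+g_2$, and so
$$-\kappa\le g\le\kappa+3g_2\quad\text{everywhere.}$$

In the code branch, $g_2=\mathbf 1[x=\vec1]$, which has mean $1/B$. In the product branch, each average $Z=\mathbf E_Iz_{(I,J)}$ satisfies $Z^2\le4\kappa+2(Z-s\sqrt{2\kappa})^2$, so $\mathbf E(g_2-4\kappa)_+\le2/B$. Thus $\mathbf E_{D_Y}(g-13\kappa)_+=O(1/B)$. Since $1/B=o(\kappa\delta)$, Lemma 2.1 shows that with probability at least $2^{-11}-o(1)$,
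$$\Delta(D_Y,\mathcal D)\ge\frac{\theta/64-O(1/B)}{14\kappa}\ge\delta .$$
Corollary 3.2 completes this case, and with it the lower bound in Theorem 1.2. □

## A The upper bound and the consequences

### A.1 Sample complexity upper bound

**Lemma A.1.** *For $0<\gamma\le q$, one can distinguish $D\in\mathcal D$ from distributions that are not $(\epsilon+\gamma,k)$-wise independent with $O(qk\log n/\gamma^2)$ samples.*

*Proof.* Following [1], accept if every $k$-subcube has empirical frequency within $\epsilon+\gamma/2$ of $2^{-k}$. By Bernstein's inequality, with $m$ samples an event of probability at most $2q$ is misestimated by $\gamma/2$ or more with probability at most $2\exp(-\Omega(m\gamma^2/q))$.

If $D\in\mathcal D$, apply this to each of the at most $(2n)^k$ subcubes. In the other case, apply it to one subcube whose mass differs from $2^{-k}$ by more than $\epsilon+\gamma$. If that mass exceeds $q+\gamma$, monotonicity of the binomial distribution lets us replace it by $q+\gamma\le2q$. □

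As observed in [1], mixing with the uniform distribution shrinks all deviations by the same factor. If $D$ is $(\epsilon+\epsilon\delta/2,k)$-wise independent, mixing with weight $\delta/2$ puts it in $\mathcal D$, so $D$ is not $\delta$-far. Lemma A.1 with $\gamma=\epsilon\delta/2$ therefore gives the upper bound in Theorem 1.2.

### A.2 Proof of Corollary 1.4

Let $C$ be a large absolute constant, and decrease $\delta_0$ so that $C\delta_0\le1$. Suppose no $\delta$-far distribution were $(\epsilon+C\epsilon\delta,k)$-wise independent. Then Lemma A.1 with $\gamma=C\epsilon\delta$ would give a tester with $O(qk\log n/(C^2\epsilon^2\delta^2))$ samples. For large enough $C$ this contradicts the lower bound in Theorem 1.2. □

### A.3 Proof of Theorem 1.3

The mixing argument of Section A.1 applies to both properties. So it suffices to estimate the mass of every $k$-subcube to within $2^{-k}\epsilon\delta/8$. By Hoeffding's inequality [8], this takes $O_k(\log n/(\epsilon^2\delta^2))$ samples.

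For the lower bound, the argument of Section 4.3 works for any fixed $k\ge2$ and large $n$, provided $\kappa\le1/2$ and $\kappa\delta\ge n^{-1/50}$. It uses only two facts about the property: that it contains $\Psi(L_0)$, and that its members satisfy (6).

For (a), both facts hold with $\kappa=\epsilon$.

For (b) with $k\ne3$, take $\kappa=2\epsilon$. The $k$-bit marginals of $\Psi(L_0)$ are within $\kappa/2=\epsilon$ of uniform. Under any member of the property, each nonempty parity of at most $k$ bits has mean at most $2\epsilon$, which gives (6).

For (b) with $k=3$, take $\kappa=4\epsilon/3$. The marginals of $\Psi(L_0)$ are within $3\kappa/4=\epsilon$ of uniform. Under any member of the property, three bits are all equal with probability at most $1/4+\epsilon$, which again gives (6). □
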